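# Max–Min Partitioning of Planar Graphs into a Fixed Number of Parts

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The max–min $q$-partition problem asks for a division of a vertex-weighted graph into $q$ connected parts whose lightest part is as heavy as possible. It is polynomial on trees, but NP-hard on planar graphs even for $q=2$. A polynomial-time approximation scheme is presented for planar graphs and every fixed $q$, and likewise for the min–max problem. Both schemes rest on an algorithm which approximates every attainable vector of part weights to within a fixed fraction of the total weight. The degree of the polynomial depends on $q$ and on the accuracy.

KEY WORDS: graph partitioning, max–min partition, planar graphs, approximation scheme, rerouting, treewidth

## 1. *Introduction*

Let $G=(V,E)$ be a connected graph with $n$ vertices, nonnegative integer vertex weights $w$, and total weight $W$. For $q\le n$, a *$q$-partition* divides $V$ into nonempty sets $V_1,\dots,V_q$, each inducing a connected subgraph. We consider two problems:

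(a) *Max–min $q$-partition*: Maximize $\min_i w(V_i)$.

(b) *Min–max $q$-partition*: Minimize $\max_i w(V_i)$.

Perl and Schach [17] solved (a) on trees. They observed that on general weighted graphs both problems are NP-hard already for $q=2$. Both are now solvable on trees in linear time [13]. Exact polynomial algorithms are also known for cactus graphs [7] and, for (a), for ladders [4], but (a) is NP-hard on grids with three rows [3]. Graphs of bounded treewidth admit pseudopolynomial algorithms [15].

Beyond these classes, the known guarantees are constant factors. Chlebíková [11] obtained $4/3$ for (a) with $q=2$. Chataigner et al. [9] and Chen et al. [10] treated further small values of $q$, and Casel et al. [8] obtained $3$ for both problems and all $q$. For $q=2$ on grids, Wu [22] gave a better constant, and a fully polynomial scheme when the number of rows is fixed. To our knowledge, no polynomial-time approximation scheme was known for planar graphs, even for $q=2$.

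THEOREM 1.1. *Fix $q$ and $\varepsilon>0$. Given a connected planar weighted graph, one can list in polynomial time partitions $(V_1,\dots,V_q)$ of $V$ into connected sets, some possibly empty, with the following property. For every $q$-partition $(V_1^*,\dots,V_q^*)$, some listed partition satisfies $|w(V_i)-w(V_i^*)|\le\varepsilon W$ for all $i$.*

THEOREM 1.2. *For every fixed $q$ and $\varepsilon>0$, problems* (a) *and* (b) *on connected planar graphs can be approximated in polynomial time within factors $1-\varepsilon$ and $1+\varepsilon$, respectively.*

Unless P = NP, we cannot take $\varepsilon=0$, since the Partition problem reduces to $q=2$ on $K_{2,n}$. Nor can $q$ be part of the input, since dividing a planar graph into connected triples is NP-complete [12]. The degree of our polynomial is enormous, and we give no explicit bound on it. Nonplanar graphs are not treated.

The algorithm combines Baker's layering [2] and the heavy paths of Sleator and Tarjan [21] with the irrelevant-vertex method of Robertson and Seymour [19]. That method preserves connections among boundedly many terminals. Here every vertex of positive weight is a terminal, and the parts must also keep their weights. The new ingredient is Lemma 2.2, which allows *any number* of reroutings with a total error that stays bounded. Its tight cycles, cheapest forests and convexity argument are adapted from Adler et al. [1].

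Section 2 presents the algorithm and proves its validity. Section 3 bounds its complexity, completing the proof of Theorem 1.1. Section 4 derives Theorem 1.2.

## 2. *The Approximate q-Partition Algorithm*

Assume $W>0$ and $\varepsilon<1$. Scale the weights so that $W=1$, and put $\delta=\varepsilon/(q+1)$.

A *$q$-forest* $F$ consists of disjoint trees $F_1,\dots,F_q$, possibly empty, which together contain every vertex of positive weight. We call $i$ the *color* of $F_i$. Given a real target vector $a$ whose sum is the total weight, the *deviation* of color $i$ is $x_i=w(F_i)-a_i$. The forest is *balanced* if

$$\sum_{i\in A}x_i\le\delta\,|A|\,(q-|A|)\qquad\text{for every set } A \text{ of colors.}$$

Since $\sum_i x_i=0$, this implies $|x_i|\le(q-1)\delta$.

A vertex $v$ of a graph drawn on the sphere is *$K$-insulated* if $K$ disjoint cycles bound nested closed discs, with $v$ interior to the smallest and no vertex of positive weight in the largest. A *mesh of order $m$* consists of two families, each of $m$ disjoint paths or cycles, such that every member of one family meets every member of the other.

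We use four known facts.

**(F1)** For every $K$ there is $\mu(K)$ with this property. Given a mesh of order $\mu(K)$ on the sphere and two points off it, the mesh contains $K$ disjoint cycles bounding nested discs that avoid both points, with a vertex of degree at least 3 interior to the smallest. Indeed, a mesh of order $m$ has treewidth at least $m-1$, and so has a large grid minor [20]. For fixed $K$ the cycles can be found in polynomial time [19].

**(F2)** [18] Let a graph be drawn in a closed disc, meeting the boundary only in vertices, and let $\pi$ be a noncrossing partition of these vertices. Disjoint trees, one containing each class, exist if and only if the following holds. Every arc that joins two boundary points and meets the drawing only in vertices contains at least as many vertices as there are classes meeting both closed boundary arcs between its ends.

**(F3)** [14] Every infinite sequence of $k$-tuples of words over a finite alphabet contains a tuple whose words are subsequences of the corresponding words of a later tuple.

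**(F4)** [16] Take a noncrossing partition of $M\ge2$ points on a circle into $p$ classes. Put two gaps between consecutive points in the same *cell* if no class separates them. Then there are $M+1-p$ cells. A cell is a single gap only if the two ends of that gap lie in one class.

Draw $G$ in the plane. *Level* $i$ consists of the vertices on the outer face once the earlier levels are removed. A *cycle of level* $i$ is a cycle on the boundary of that face with a vertex in its interior. Each vertex of level greater than $i$ lies inside exactly one such cycle, so these cycles form a rooted forest under inclusion. Among the children of a cycle, one with the most vertices inside is *main*, and the others are *side* cycles. A vertex lies inside at most $\log_2 n$ side cycles.

Let $K$ be the constant $K_q$ of Lemma 2.2 below. Put $m=\mu(K)$ and $D=\lceil m(1+\log_2 n)/\delta\rceil+K$.

**The Pruning Algorithm**

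1. For an offset $b_0\in\{1,\dots,D\}$, call levels $b+1,\dots,b+m$ a *band* whenever $b=b_0+iD$ with $i\ge0$. Set to zero the weight of every vertex that lies in a band, or inside a side cycle whose level is in a band. Use the offset that erases the least weight.
2. For each band $b+1,\dots,b+m$, delete the vertices of level greater than $b+m+K$ that lie inside a side cycle of that band.
3. Each surviving sequence of $m$ nested main cycles through a band bounds an *annulus*. While an annulus contains $m$ disjoint paths joining its two boundaries, apply (F1) to these paths and its $m$ cycles, with one point beyond each boundary. At the vertex obtained, delete the edges that are not on the $m$ cycles.
4. Round the weights down to multiples of $\delta/n$. For each vector of rounded weights attained by a $q$-forest of the remaining graph $G'$, find one such forest. The forests must cover all vertices whose weight was positive before rounding.
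5. Extend each forest to a partition of $G$ by repeatedly attaching an uncovered vertex to an adjacent tree.

The validity proof uses two lemmas.

LEMMA 2.1. *Let $c$ have the smallest deviation in a set $J$ of colors. Transferring total weight at most $\delta$ from colors of $J$ to $c$ preserves balance.*

PROOF. The sum $x(A)=\sum_{i\in A}x_i$ can increase only if $c\in A$ and some $i\in J$ is outside $A$. Then $x_i\ge x_c$, so with $k=|A|$,

$$2x(A)\le x(A-c)+x(A+i)\le 2\delta k(q-k)-2\delta .$$

Thus $x(A)$ has room to increase by $\delta$. □

LEMMA 2.2. *For $1\le j\le q$ there is a constant $K_j=K_j(q,\delta)$ with the following property. Let a graph on the sphere have total weight at most 1, and let $F$ be a balanced $q$-forest. Let $v$ be $K_j$-insulated, and suppose the largest disc meets only trees whose colors lie in a set $J$ of size at most $j$. Then the union of $F$ and the insulating cycles contains a balanced $q$-forest that avoids $v$ and has the same trees outside $J$.*

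PROOF. We use induction on $j$. For $j=1$ one cycle suffices. If the tree concerned has weight zero, discard it. Otherwise delete its part inside the cycle, add the cycle, and take a spanning tree.

Let $j\ge2$. Suppose the conclusion fails with $K$ cycles, where $K$ is large in terms of $q$, $\delta$ and $K_{j-1}$. Within this proof, put $m=\mu(K_{j-1})$ and $h=2m+1$.

*Step 1: A cheapest forest.* Let $G_0$ be the union of $F$ and the cycles. Working from the inside out, replace the cycles by cycles $C_K,\dots,C_1$ of $G_0$, called *rings*. Here $C_i$ bounds a minimal closed disc $\Delta_i$, within the corresponding original disc, that has $\Delta_{i+1}$ in its interior. We start from $\Delta_{K+1}=\{v\}$. By minimality,

(1) every path of $G_0$ joining two vertices of $C_i$ through the interior of $\Delta_i$ meets $\Delta_{i+1}$.

The *cost* of a forest is its number of nonring edges. A balanced $q$-forest is *taut* for $J'\subseteq J$ if two conditions hold:

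- No balanced $q$-forest in its union with the rings, with the same trees outside $J'$, costs less.
- In its trees with colors in $J'$, every vertex of degree at most 1 has positive weight.

Minimizing the cost and pruning, we may assume $F$ is taut for $J$. It still contains $v$, and it has no leaves in $\Delta_1$.

Every ring meets two trees, since otherwise the argument for $j=1$ avoids $v$. Every tree with color in $J$ meets every $C_i$ with $i\le K^*=K-K_{j-1}$, since otherwise induction avoids $v$. Let $c$ have the smallest deviation in $J$.

Any forest taut for $J'$, in which only colors of $J$ meet $\Delta_1$, obeys two rules.

**(S)** If a ring meets two trees, no subpath of it joins two vertices of one tree with color in $J'$ while otherwise avoiding the forest.

Otherwise, adding the subpath creates a cycle which is not a ring. Deleting a nonring edge of that cycle lowers the cost.

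**(M)** Suppose $J-d\subseteq J'$ for some $d\in J$, and the tree of color $d$ has a vertex outside $\Delta_1$. Then this tree meets every mesh of order $m$ formed in $\Delta_1$ by the forest and the rings.

Otherwise (F1) gives a $K_{j-1}$-insulated vertex of degree at least 3, whose discs lie in $\Delta_1$ and avoid color $d$. By induction the forest can avoid this vertex, which removes a nonring edge and adds none.

*Step 2: Convexity.* A *valley* of index $i\ge2$ is a path of $F$ in $\Delta_1$ with both ends on $C_i$ and otherwise outside $\Delta_i$. We claim that there are none.

Take a valley of largest index $i$. With an arc of $C_i$ it bounds a disc $X\subseteq\Delta_1$ whose interior avoids $\Delta_i$. By (S), the arc meets a component $Y$ of $F\cap X$ that does not contain the valley. As $F$ has no leaves here, at least two edges leave $Y$, both into the interior of $\Delta_i$. Continue along $F$ from each. By (1), both paths reach $\Delta_{i+1}$ before returning to $C_i$. This gives a valley of index $i+1$, or a cycle of $F$ if $i=K$. Both are impossible.

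Consequently, each component of $F\cap\Delta_1$ meets each $\Delta_i$ in a connected set. The same argument shows that each component of $F\cap C_i$ is incident with an edge of $F$ leaving $\Delta_i$.

*Step 3: Pockets.* Let $X$ be a closed disc. Suppose certain trees meet $X$ in subtrees, called *blocks*, whose leaves are all points where an edge crosses the boundary of $X$. Fix a point $z\in X$ outside the blocks.

A block with $k$ leaves cuts $X$ into $k$ closed parts. The $k-1$ parts not containing $z$ are its *pockets*. A pocket is bounded by a path of the block, its *arch*, and by an arc of the boundary of $X$, its *base*. Every vertex of a block lies on an arch. Any two pockets are nested or have disjoint interiors.

Except in the proof of Claim A below, $X$ is a slight enlargement of $\Delta_1$, the blocks come from all trees of $F$, and $z$ lies inside $C_K$.

Let $R_1,R_2,\dots$ be consecutive rings, disjoint from the bases and numbered away from them. In each application, no $R_i$ lies within a pocket, and rule (S) applies to the arches. Also, the only trees that $R_i$ meets inside a pocket are blocks. We then have two properties.

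**(P1)** A pocket meeting $R_{i+1}$ contains a pocket of another block meeting $R_i$.

Indeed, $R_i$ has a subpath through the interior of the pocket with both ends on the arch. By (S), it contains a vertex of another block. That vertex lies on the arch of a smaller pocket.

**(P2)** A pocket meeting $R_h$ contains a pocket of another block which misses $R_h$ and contains a mesh of order $m$. The mesh consists of arches meeting $R_1$ and subpaths of $R_1,\dots,R_m$.

To see this, take within the pocket a minimal pocket meeting $R_{2m}$. By (P1) it misses $R_h$, and it is the outermost of $m$ nested pockets which all meet $R_1,\dots,R_m$. Each of these rings has a subpath running from the outermost arch to the innermost, between them. These subpaths and the arches form the mesh.

*Step 4: Light discs.* A *hanging subtree* is a component of $F_c-e$, where its *root edge* $e$ lies in $\Delta_1$.

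CLAIM A. *Let $F'$ be $F_c$, or $F_c-S$ for a hanging subtree $S$. Let $X$ be a closed disc, containing $S$ in the second case, bounded by a path of $F'$ and an arc $\beta$ which otherwise avoids $F'$ and crosses edges transversally. Suppose the vertices of $X$ outside $F'$ weigh at most $\delta$, and $\beta\subseteq\Delta_t$ with $t>h+1$.*

*Then every nonring edge of $F$ in $X\cap\Delta_1$ that is not in $F'$ lies strictly inside $C_{t-h}$. If also $F'=F_c$, $\beta$ misses $\Delta_{t+2}$, and $t+h+1\le K^*$, then every such edge lies strictly outside $C_{t+h+1}$.*

Let $U$ be the set of vertices of positive weight in $X$ that have colors in $J$ and are not in $F'$. Form an auxiliary instance by setting their weights to zero, lowering $a_c$ by $w(U)$, and replacing $F_c$ by $F'$. The deviations are those that would result from giving $U$ to $c$. By Lemma 2.1 the auxiliary forest is balanced. Make it taut for $J-c$.

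Its trees with colors in $J-c$ have no leaves in $X$, and they enter $X$ only through $\beta$. Take their components in $X$ as blocks, with $z$ on the bounding path of $F'$. The pockets avoid $F'$. The tree $F'$ has a vertex outside $\Delta_1$ and meets all the rings used next, so Step 3 applies.

With $R_i=C_{t-i}$, property (P2) and rule (M) show that the blocks miss $C_{t-h}$. In particular they lie in $\Delta_1$. Under the additional hypotheses, the same argument with $R_i=C_{t+1+i}$ shows that they miss $C_{t+h+1}$.

Now attach each $u\in U$ to $F'$. Follow its old tree toward $\Delta_1$ until $F'$ or $C_1$ is reached. In the latter case, continue along $C_1$ until $F'$ is reached. These paths stay in $X$ and do not enter the interior of $\Delta_1$, so they avoid all other trees. Take a spanning tree of their union with $F'$.

The result is a balanced forest for the original instance, contained in $F$ and the rings. Since $F$ is taut, it uses every nonring edge of $F$. An edge as in the claim must therefore belong to one of the blocks. This proves Claim A.

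*Step 5: Few branchings.* Put $H=h+2$, and let $t$ be $3H$ or $4H+1$. The complement $\Omega$ of $F_c$ in the sphere is an open disc. A *chord* is a component of $C_t-F_c$. It cuts $\Omega$ into two *sides*, and it is *essential* if both sides weigh more than $\delta$. We first show that

(2) the closure of a side of weight at most $\delta$ lies strictly between $C_{t-H}$ and $C_{t+H}$.

Otherwise the side meets $C_{t-h-1}$ or $C_{t+h+1}$, and so contains a whole component of that ring minus $F_c$. By (S), this component has a vertex of another tree. That tree leaves the component by a nonring edge. This contradicts Claim A, applied with $t-1$ to a slight displacement of the chord.

The essential chords cut $\Omega$ into *regions*, whose adjacency graph is a tree. Each leaf weighs more than $\delta$, so there are fewer than $1/\delta$ leaves. Hence the degrees other than 2 sum to less than $4/\delta$, and $\sum(\deg-2)^+<1/\delta$.

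CLAIM B. *The sum of $\deg_{F_c}(y)-2$ over the vertices $y$ of $F_c$ in $\Delta_{4H+1}$ is less than $6/\delta$.*

Take $t=3H$. If the sum is positive, consider the smallest subtree spanning the vertices that contribute to it. The edges leaving this subtree at those vertices are at least as numerous as the sum. They are root edges of disjoint hanging subtrees and lie in $\Delta_{4H}$. It suffices to bound the number of such subtrees.

Let the *tour* be a closed curve running closely around $F_c$ in $\Omega$. It crosses $C_t$ once at each end of each chord. A hanging subtree $S$ corresponds to an interval $I$ of the tour, which starts and ends at the root edge and passes a leaf outside $\Delta_1$.

The initial part of $I$, up to its first visit to $C_{t-H}$, crosses $C_t$ an odd number of times. By (2), it contains both ends or neither end of each inessential chord. It therefore contains an end of an essential chord. The same holds for the final part of $I$. Let $p$ and $p'$ be the first and last essential ends in $I$. They are distinct, and the parts of $I$ before $p$ and after $p'$ lie in $\Delta_{t-H}$.

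A region of degree $k$ meets the tour in $k$ arcs. Thus, for all but $4/\delta$ of the subtrees, every arc between $p$ and $p'$ belongs to a region of degree 2. For such an $S$, no essential chord has both ends in $I$, since it would cut off a region of degree 1. So the chords at $p$ and $p'$ have their far ends on $F_c-S$, and the part $R(S)$ of $\Omega$ between them is the union of these regions of degree 2.

Form an arc $\beta$ as follows. Start at the far end of the first chord and follow it to $p$. Go back along the tour to the root edge, cross that edge, and continue along the tour to $p'$. Finally follow the second chord to its far end. Displace $\beta$ slightly into general position.

With a path of $F_c-S$, this arc bounds a disc whose vertices outside $F_c-S$ are those of $S$ and $R(S)$. The tree $S$ has a nonring edge between $C_1$ and $C_2$. Claim A therefore gives $w(S)+w(R(S))>\delta$.

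The subtrees are disjoint, and each region of degree 2 lies in at most two sets $R(S)$. So fewer than $2/\delta$ subtrees remain. This proves Claim B.

CLAIM C. *Put $t=4H+1$ and $N=\lceil 2+7/\delta\rceil$. At most $N$ pockets with disjoint interiors meet $C_{t+2m}$.*

Read the blocks of color $c$ as they occur around $C_t$, merging consecutive occurrences of one block into a *run*. By Step 2, the blocks form a noncrossing partition of the runs. If only one block occurs, it has one run. Otherwise every cell has at least two gaps, and (F4) shows that the number of blocks with one run is

$$2+\sum_{\text{blocks}}(\text{runs}-2)^+ +\sum_{\text{cells}}(\text{gaps}-2).$$

Each run has an edge of $F_c$ leaving $\Delta_t$, and each block meets $\Delta_t$ in a tree. So the first sum is less than $6/\delta$, by Claim B.

Each gap is a chord joining different blocks. The path of $F_c$ between its ends leaves $\Delta_1$, so the chord is essential by (2). The chords of a cell border one component of the interior of $\Delta_t$ minus $F_c$, and hence one region. So the second sum is less than $1/\delta$. At most $N$ blocks therefore have one run.

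By (P2) and (M), a pocket meeting $C_{t+2m}$ encloses another block, of color $c$, that meets $C_t$. Choose such a block with no further one in its own pockets.

This block has one run. For if it had two, join them inside $\Delta_t$ and extend the path outward at both ends, within the block. The path would separate two other blocks of color $c$ meeting $C_t$, and one of them would lie in a pocket of the chosen block. Pockets with disjoint interiors thus enclose distinct blocks with one run. This proves Claim C.

*Step 6: Parallel strands.* Let $r$ be a constant, to be fixed in Step 9, and put $u_k=4H+1+2m+10rk$. Let $n_k$ count the minimal members among the pockets meeting $C_{u_k}$.

Since $v$ lies on an arch, Claim C gives $N\ge n_0\ge n_1\ge\dots\ge n_{N+1}\ge1$. Choose $k$ with $n_k=n_{k+1}$, and put $u=u_k$. A minimal pocket $\Pi$ meeting $C_{u+10r}$ then contains exactly one minimal pocket meeting $C_u$. Hence the pockets in $\Pi$ that meet $C_u$ are totally ordered by inclusion.

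By (P1), the $r$ largest of these after $\Pi$ all meet $C_{u+4r}$. Every pocket in $\Pi$ outside the totally ordered family misses $\Delta_u$. By Step 2, the $r$ arches therefore meet $\Delta_u$ in paths $Q_1,\dots,Q_r$, called *strands*. All their vertices have degree 2 in $F$, and no other part of $F$ lies between them in $\Delta_u$.

A *window* is the part of a slight enlargement of $\Delta_u$ spanned by $s$ consecutive strands. Each strand crosses it from a *top port* to a *bottom port*. The rings $C_{u+1},\dots,C_{u+4r}$ supply $4r$ disjoint *rungs*, each a path that meets the first and last strands only at its ends.

By (S), adjacent strands have different colors. By (M), any $m$ consecutive strands include every color of $J$.

*Step 7: Rewiring a window.* Consider a window with $s\ge m$. Removing its strands breaks the trees with colors in $J$ into *pieces*. These induce a noncrossing partition of the ports.

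A *rewiring* assigns colors of $J$ to the pieces and chooses a noncrossing partition $\pi$ of the ports. Each class must have one color, and joining the ports of each class must make each color connected.

CLAIM D. *No rewiring with balanced weights has fewer than $s$ classes containing both a top and a bottom port.*

Suppose one does. On the first strand choose a nonring edge $e$ with at least $2s$ rungs above it and $2s$ below it. We show that $\pi$ can be realized in the strands and rungs without $e$. Taking spanning trees then lowers the cost of $F$, a contradiction.

Consider an arc as in (F2). Let $Z$ be its vertex set, and let $A$ and $B$ be the sets of ports on the two closed boundary arcs. We may assume $|Z|<2s$. Then a rung $\rho$ above $e$ and a rung $\rho'$ below $e$ avoid $Z$. Split each strand into three parts, at its first visit to $\rho$ and its last visit to $\rho'$.

*Case 1. Both rungs lie on one side of the arc, say that of $B$.* Each port of $A$ is joined to one of the two rungs by its own part of a strand. Thus $|Z|\ge|A|$, which suffices.

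*Case 2. The rungs lie on different sides, say $\rho$ on that of $A$.* The set $Z$ meets the middle parts of $s-1$ strands. It contains a further vertex for each top port in $B$ and each bottom port in $A$. A class meeting both $A$ and $B$ contains one of these ports, or is one of the at most $s-1$ classes meeting both top and bottom. Again $Z$ is large enough.

This proves Claim D.

Call an interval of top ports, or of bottom ports, *closed* if it contains all ports of every piece that it meets. Claim D implies:

(3) If a closed interval is adjacent, on the same side of the window, to a port of color $c$, then its pieces weigh more than $\delta$.

Otherwise give those pieces color $c$, and add the interval to the class formed by the two ports of the adjacent strand. Join the opposite ports of the interval's strands as the old pieces joined them, and leave the other strands unchanged. Lemma 2.1 makes this a rewiring forbidden by Claim D.

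*Step 8: The pieces outside a window.* Take a window that begins and ends with strands of color $c$ and has $k+1>m$ such strands. Between them lie $k$ nonempty *bundles*, each of fewer than $m$ strands.

A *slot* is a port of color $c$, or the set of top ports or of bottom ports of a bundle. There are $4k+2$ slots. The two kinds alternate, except at the two gaps where top and bottom meet, which we call *corners*.

Group slots into *nodes* by the equivalence generated by sharing a piece. The nodes form a noncrossing partition of the slots. The *degree* of a node is its number of slots. In this step, "bounded" means bounded in terms of $q$ and $\delta$.

The nodes of color $c$, with the strands of color $c$ as edges, form a tree on $k+2$ nodes. The other nodes, with the bundles as edges, form a forest $Y$. Indeed, a cycle of $Y$ would give a closed curve that avoids $F_c$ and separates the two strands bordering a bundle.

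The forest $Y$ has $\kappa<q$ components, since the strands of each color lie in one component. There are thus $2k+2+\kappa$ nodes, and $2k+1-\kappa$ cells by (F4). No cell is a single gap. So at most $6q$ gaps lie in cells with more than two gaps.

By (3), $Y$ has fewer than $1/\delta$ leaves. Hence boundedly many slots lie in nodes of $Y$ whose degree is not 2.

Next consider a leaf of color $c$ that is not beside a corner. Its two gaps lie in one cell. If that cell has only these gaps, the two neighboring slots lie in one node. If that node has degree 2, the three slots form a closed interval, and by (3) this occurs fewer than $1/\delta$ times. So there are boundedly many leaves of color $c$. Altogether, boundedly many slots lie in nodes whose degree is not 2.

For $d\in J-c$, the bundles containing color $d$ form a subtree of $Y$, which has fewer than $1/\delta$ leaves. Take a node of degree 2 that contains color $d$ and is not a leaf of this subtree. Both of its bundles contain color $d$. Since $F_d$ is connected and $Y$ is a forest, a piece of color $d$ meets both of its slots.

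Call a node *special* if its degree is not 2, if it is beside a corner, or if it is a leaf of one of these subtrees. Two other nodes are *consecutive* if they border a common cell with two gaps. Maximal sequences of consecutive nodes are *chains*.

Each end of a chain abuts a special node or a larger cell, so there are boundedly many chains. By declaring at most $1/\delta$ further nodes special, we make the pieces of each chain weigh at most $\delta$. A chain occupies two intervals of ports, traversed in opposite directions. Each interval lies on the top or on the bottom.

Fix a chain and a color $d\in J$. In each of its nodes containing color $d$, choose a *link*: two ports of one piece of color $d$, one in each interval. Among any $m$ consecutive nodes there is a link.

The links cut the chain into a head, a sequence of *sections* between successive links, and a tail. A chain with no link is all head. Record each of these by its ports, including those of the bounding links, together with their colors and their partition into pieces. Only finitely many records are possible, for given $q$ and $m$. They determine the colored partition of the chain, since a piece with ports on both sides of a link is the piece of that link.

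The *description* of the window consists of the following:

- the ports of special nodes, with their colors and their partition into pieces;
- the positions, among these ports, of the corners and of the two intervals of each chain;
- for each chain and each $d\in J$, its head, its tail and its word of sections.

Apart from the words, a description has finitely many possibilities.

*Step 9: Imitating a smaller window.* Consider the windows with $k=m,m+1,\dots$ bundles that start at the first strand of color $c$. The window with $k$ bundles has at most $km+1$ strands, so it has finitely many possible descriptions.

By (F3) and König's lemma, there is $k_0$, depending only on $q,\delta,m$, such that two windows with $k'<k\le k_0$ bundles are related as follows. Their descriptions agree apart from the words, and each word of the smaller is a subsequence of the corresponding word of the larger. We fix $r=(k_0+2)m$, so that these windows exist.

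Treat the chains of the larger window one at a time. For the current chain, let $d$ be the color of $J$ whose deviation is currently smallest. Embed the smaller window's word for $d$ in the larger window's word for $d$.

For each omitted section, merge its ports in the first interval into a single port, do the same in the second interval, and give its pieces color $d$. Every piece whose color changes lies wholly within the section. The two bounding links become one link. At most $\delta$ weight moves to $d$ in the whole chain, so balance is preserved by Lemma 2.1.

When all chains have been treated, the merged ports, with their pieces and colors, are arranged exactly as the ports of the smaller window. Join the $i$th top port to the $i$th bottom port, for every $i$. In the smaller window this operation produces $F$, so here too it makes each color connected.

We have a balanced rewiring of the larger window in which the number of classes meeting both top and bottom is the number of strands of the smaller window. This contradicts Claim D.

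All ring indices used in Steps 5 and 6 are bounded in terms of $q,\delta,m$. They are therefore below $K^*$ when $K$ is large enough, and the lemma follows. □

VALIDITY PROOF OF THE PRUNING ALGORITHM. A given vertex is erased in step 1 for at most $m(1+\log_2n)$ of the $D$ offsets. The chosen offset thus erases weight at most $\delta$. Let $w_0$ denote the weights after step 1.

Given a $q$-partition $(V_i^*)$, put $a_i=w_0(V_i^*)$. Spanning trees of its parts form a $q$-forest with all deviations zero.

A vertex deleted in step 2 is $K$-insulated by its enclosing cycles of levels $b+m+1,\dots,b+m+K$, for the first band responsible for its deletion. These cycles survive step 2.

An annulus contains no positive weight, since each of its vertices lies in the band or inside a side cycle of the band. So every vertex found in step 3 is also $K$-insulated.

By Lemma 2.2, a balanced forest survives each deletion. Hence $G'$ has a $q$-forest whose weights are within $(q-1)\delta$ of $a$. Step 4 finds a forest with the same rounded weights, at a further error of at most $\delta$. Step 5 adds only vertices with $w_0=0$. Returning from $w_0$ to $w$ adds at most $\delta$, for a total error of $(q+1)\delta=\varepsilon$. □

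## 3. *Complexity Analysis of the Algorithm*

Here $m$ and $K$ are again the constants of the algorithm. Each iteration of step 3 deletes an edge, so steps 1–3 take polynomial time.

LEMMA 3.1. *For fixed $q$ and $\varepsilon$, the graph $G'$ has treewidth $O(\log n)$.*

PROOF. The annuli are disjoint, because two annuli of one band lie inside different cycles of the preceding level. After step 3, the planar form of Menger's theorem gives in each annulus a closed curve that separates its boundaries and meets $G'$ only in fewer than $m$ vertices.

Collapse each curve to a point. The sphere becomes a tree of spheres touching at points, and $G'$ becomes a graph $G''$. Replacing each collapsed point by its original vertices gives $\mathrm{tw}(G')+1\le m(\mathrm{tw}(G'')+1)$. It therefore suffices to bound the treewidth on each sphere.

By step 2, a surviving vertex more than $K$ levels beyond a band lies inside the inner boundary of an annulus of that band. So the vertices on one sphere span $O(D)$ levels.

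From any vertex of $G$, a curve leads to the outer face and meets $G$ in just one vertex of each lower level. Each face of $G$ lies in at most one annulus. Following this curve, we reach the collapsed outer boundary of the sphere, or the original outer face, after $O(D)$ vertices and collapsed points.

The graph on each sphere is thus $O(D)$-outerplanar, and has treewidth $O(D)=O(\log n)$ [5]. □

*Implementation of step 4.* A tree decomposition of width $k=O(\log n)$ can be found in polynomial time [19]. Try every choice of the nonempty colors and of one root for each, and add the roots to all bags. Regard the roots as joined to one another. Every color is then connected exactly when the colored vertices, with the edges whose ends have the same color, form a connected graph.

Use the usual dynamic program on the decomposition. A state records:

- the color of each bag vertex, or that it is unused;
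- the vector of rounded weights accumulated so far;
- the partition of the used bag vertices into connected components.

There are $2^{O(k)}$ colorings and $O(n/\delta)^q$ weight vectors. For each pair, we reduce the family of partitions by the theorem of Bodlaender et al. [6]. It states that a family of partitions of a $k$-set has a subfamily of size at most $2^{k-1}$ such that, whenever some member joins a given partition into a single class, so does a member of the subfamily. The subfamily is computable in time $2^{O(k)}$ times the size of the family.

Thus all attainable vectors, with a forest for each, are found in time $2^{O(k)}n^{O(q)}$. This is polynomial, and Theorem 1.1 is proved. □

## 4. *Max–Min and Min–Max Partitions*

For problem (b), the optimum is at least $W/q$. Apply Theorem 1.1 with accuracy $\varepsilon/q$ and select the best listed partition. If it has empty parts, split off leaves of spanning trees of other parts until there are $q$ nonempty parts. This does not increase the maximum.

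For problem (a), the optimum may be far smaller than $W/q$, so we first reduce the total weight. We may assume that the weights are positive. Indeed, replacing $w$ by $\lceil n/\varepsilon\rceil w+1$ changes the relative error by at most $\varepsilon$ when the optimum is nonzero.

We use the following consequence of [8, Theorem 7]. For an integer $\lambda$ with $2\le\lambda\le W$, one can partition $V$ in polynomial time into sets $A,B,R$ such that:

- No edge joins $B$ to $R$, and every component of $G[B]$ weighs less than $\lambda$.
- These components are assigned to neighbors in $A$, so that each vertex of $A$ together with its assigned components weighs at least $\lambda$.
- The set $R$ is divided into connected sets with weights between $\lambda$ and $3\lambda$.

If this gives $q$ disjoint connected sets of weight at least $\lambda$, extend them to a $q$-partition. Otherwise $|A|<q$ and $w(R)<3q\lambda$.

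In the latter case, define $w'\le w$ as follows. Cap the weights in $A$ at $\lambda$. Classify the components of $G[B]$ by their neighborhoods in $A$. In each class, retain components until their total weight reaches $3q\lambda$, and give the others weight zero. Then $w'(V)\le\gamma\lambda$, where $\gamma=4q+2^q(3q+1)$.

LEMMA 4.1. *If some $q$-partition has all parts of $w$-weight at least $\lambda$, then some $q$-partition has all parts of $w'$-weight at least $\lambda$.*

PROOF. Capping is harmless. A part meeting a component of $G[B]$ contains a vertex of that component's neighborhood. Since $|A|<q$, we can reserve fewer than $q$ components so that every part stays connected when all unreserved components are removed from it.

Consider a class in which some weight was erased. Remove its unreserved components from the parts. The retained ones among them weigh at least $2q\lambda$, so they contain $q$ disjoint groups, each of weight at least $\lambda$.

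Give one group to each part that meets the common neighborhood, and give the remaining unreserved components to any one of these parts. All parts remain connected, and every part that lost weight has received at least $\lambda$. Repeat for each such class. □

Apply Theorem 1.1 to $w'$ with accuracy $\varepsilon/\gamma$. Declare success if we obtain a $q$-partition whose parts all weigh at least $(1-\varepsilon)\lambda$. By Lemma 4.1, success occurs whenever $\lambda$ is at most the optimum. The value $\lambda=1$ succeeds trivially, and we count $W+1$ as a failure.

Binary search finds, in $O(\log W)$ trials, a successful $\lambda$ for which $\lambda+1$ fails. This $\lambda$ is at least the optimum, and Theorem 1.2 follows. □
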